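\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\seq}[1]{\mathbf{#1}}
\newcommand{\wt}{\mathrm{w}}
\newcommand{\coef}{\mathrm{coef}}
\newcommand{\chk}{C^{\mathrm{chk}}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\dv}{\mathrm{div}}

\begin{document}

\title{Field-Size Thresholds for the Weight Distribution and Minimum Distance of High-Rate Regular LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang's exact formula for the second-order weight distribution of the $(c,d)$-regular bipartite graph ensemble of LDPC codes over $\F$ leaves open whether a typical code resembles the ensemble average. For fixed column weight $c\ge3$ and sufficiently large row weight $d$, the answer is shown to depend on two thresholds in the field size. If $q\le d^{1/(c-1)-\epsilon}$, the number of codewords divided by its mean has an explicit positive limit law at every relative weight in $(\delta,1-1/q]$, where $\delta$ is the zero of the average growth rate. If $q\ge d^{1/(c-1)+\epsilon}$, the mean is exponentially too large at some of these weights. For the minimum distance the threshold is an explicit multiple $Q_*$ of $d^{1/(c-2)}$. If $q-1\le(1-\epsilon)Q_*$, the distance is $\delta n$ plus an explicit logarithmic term, with an error bounded in probability. If $q-1\ge(1+\epsilon)Q_*$, it exceeds $\delta n$ by a constant factor and is within a factor $1\pm\epsilon$ of an explicit value that does not depend on the field.
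\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{uch} of what is known about the distance of low-density parity-check (LDPC) codes is derived from ensemble averages. An average bounds the number of codewords of a typical code from above, but it may be dominated by rare codes.

Let $A_w$ be the number of codewords of weight $w$ in a random $(c,d)$-regular LDPC code of length $n$ over $\F$, where $d>c\ge3$, and let $\dmin$ be the minimum distance. The mean $E[A_w]$ and its growth rate $\phi(\omega)$ at relative weight $\omega$ are well understood \cite{Gallager,Litsyn,Bennatan,Como,YHCZQ}. The function $\phi$ has a unique zero $\delta$ in $(0,1-1/q]$, and $\dmin\ge(\delta-o(1))n$ with high probability \cite{YHCZQ}. The number $\delta$ is commonly called the typical relative minimum distance. Kasai et al.\ \cite{Kasai} observed that it does not increase monotonically with $q$.

Bounds in the opposite direction call for second moments. For binary codes these were studied by Barak and Burshtein \cite{Barak} and by Rathi \cite{Rathi}. Rathi evaluated the second moment under a hypothesis on a system of polynomial equations, to be checked for each ensemble and weight. He deduced a lower bound on the probability that $A_w$ is near its mean, and suggested conditioning as a way to do better. For general $q$, Yang \cite{Yang} introduced the second-order weight distribution, proved a MacWilliams identity for it, and computed its ensemble average. His answer is a coefficient of a polynomial in $q+2$ variables, and its interpretation was left open. More recently, Silas \cite{Silas} used a truncated second moment to study list sizes of random LDPC codes at capacity. For large fields, the best distance allowed by a given parity-check pattern is governed by Hall's condition \cite{Han}, and related ensemble bounds appear in \cite{Bocharova}. To our knowledge, none of this work decides for which fields the average describes a typical code.

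In this paper we turn Yang's formula into statements about individual codes. Fix $c\ge3$ and $\epsilon>0$, and let $d\ge d_0(c,\epsilon)$. Theorem~\ref{th:weight} gives the limit law of $A_w/E[A_w]$ for all $\omega\in(\delta,1-1/q]$ when $q\le d^{1/(c-1)-\epsilon}$. It also gives the second moment in closed form once $\omega$ exceeds a constant multiple of $\delta$, and it shows that the exponent $1/(c-1)$ is best possible for the limit law. Theorem~\ref{th:distance} shows that
\[
\dmin=\begin{cases}
\delta n+\dfrac{\ln n}{2\phi'(\delta)}+O_P(1),& q-1\le(1-\epsilon)Q_*,\\[2mm]
(1\pm\epsilon)\,\delta_*n\ \text{ with high probability},& q-1\ge Q_*,
\end{cases}
\]
and that $\dmin$ exceeds $\delta n$ by a constant factor when $q-1\ge(1+\epsilon)Q_*$. Here $O_P(1)$ means bounded in probability,
\begin{equation}\label{eq:constants}
Q_*=\frac1e\left(\frac{(e^{\lambda_c}-1)^{c-1}}{\lambda_c}\,d\right)^{1/(c-2)},\qquad
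\delta_*=e\left(\frac{\lambda_c^{c-1}}{(e^{\lambda_c}-1)\,d^{c-1}}\right)^{1/(c-2)},
\end{equation}
and $\lambda_c>0$ solves $\lambda(e^\lambda-1)=c(e^\lambda-1-\lambda)$. For $c=3$ we have $Q_*\approx9.83\,d$ and $\delta_*\approx1.66/d^2$. Thus, at high rate, the decline of $\delta$ over large fields is caused by rare graphs, and the true distance levels off. We do not make $d_0$ explicit. An improved lower bound on $\dmin$ that holds for all $d>c\ge3$ is given in Theorem~\ref{th:lower}.

Several tools are borrowed: small subgraph conditioning \cite{RW,Janson}, the planted model (see, e.g., \cite{ACO}), and Frieze's way of strengthening a second-moment bound by concentration \cite{Frieze}. Lemma~\ref{le:hall} is a relative of the first-moment estimates on the $2$-core that locate the XORSAT threshold \cite{DM,PS}.

Section~\ref{sec:theory} reduces the limit law to a decoupling property. Section~\ref{sec:high} proves this property at high rate. Section~\ref{sec:app} derives the two thresholds, and Section~\ref{sec:concl} lists what remains open. The graph-theoretic estimates are in the appendices.

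We write $Q=q-1$, $m=cn/d$, $\gamma=(c-1)(d-1)$ and $f(y)=e^y-1-y$. Hamming weight, binary entropy, relative entropy and falling factorials are denoted by $\wt$, $h$, $D$ and $(a)_k$. Logarithms are natural. The limit $n\to\infty$ is always taken first, with $q,c,d$ fixed. The symbols $o(\cdot)$, $\Theta(\cdot)$, $n^{O(1)}$ and ``w.h.p.'' (with probability tending to one) refer to this limit. By $o_d(1)$ we mean a quantity that tends to zero as $d\to\infty$, uniformly over the stated range of $q$ and $\omega$. Elsewhere, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $c$ and on the fixed parameters of the statement being proved.

\section{From Second-Order Weight Distributions to Limit Laws}\label{sec:theory}

\begin{definition}[ensemble II of \cite{Yang}]
Take $n$ variables with $c$ sockets each and $m$ checks with $d$ sockets each. Match the two sets of sockets uniformly at random, and give the edges independent uniform labels from $\F^*$. A vector is a codeword if at every check the sum of label times variable, over the incident edges, is zero. We write $\seq H$ for the parity-check matrix and $\partial T$ for the set of checks adjacent to a set $T$ of variables. The set $T$ is a \emph{stopping set} if no check has exactly one edge to $T$.
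\end{definition}

Let $\pi_j$ be the probability that $j$ independent uniform elements of $\F^*$ sum to zero. From $\pi_j=(1-\pi_{j-1})/Q$ we get
\begin{equation}\label{eq:pi}
\pi_0=1,\quad \pi_1=0,\quad Q\pi_2=1,\quad 1-1/Q\le Q\pi_j\le1\quad(j\ge2).
\end{equation}
The code $\chk=\{\seq y\in\F^d:\sum y_i=0\}$ has weight enumerator
\[
g(x)=\sum_j\binom dj\pi_j(Qx)^j=\frac{(1+Qx)^d+Q(1-x)^d}{q}.
\]
To $\omega\in(0,1-1/q]$ we attach the solution $x\in(0,1]$ of $xg'(x)/g(x)=d\omega$, which increases with $\omega$. A sequence of weights $w$ is always assumed to satisfy $w/n\to\omega>0$ and $w\le(1-1/q)n$, with $cw$ even if $q=2$. In formulas for finite $n$, parameters are evaluated at $w/n$. By \cite[Theorem~3.6]{YHCZQ} and the local limit theorem,
\begin{gather}
E[A_w]=\binom nwQ^w\,\frac{\coef(g(x)^m,x^{cw})}{\binom{cn}{cw}Q^{cw}}=\Theta(n^{-1/2})\,e^{n\phi(w/n)},\label{eq:first}\\
\phi(\omega)=(1-c)\bigl(h(\omega)+\omega\ln Q\bigr)+\frac cd\ln g(x)-c\omega\ln x.\label{eq:phi}
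\end{gather}
The attached $x$ minimizes the right side of \eqref{eq:phi}. We use two facts from \cite[Theorems~5.6 and 6.2]{YHCZQ}. First, $\phi<0$ on $(0,\delta)$ and $\phi>0$ on $(\delta,1-1/q]$. Second, $\dmin>\omega n$ w.h.p.\ for each fixed $\omega<\delta$.

Let $\nu(\seq y)=x^{\wt(\seq y)}/g(x)$, a probability law on $\chk$. Each coordinate has the law $p$ given by $p(0)=1-\omega$ and $p(a)=\omega/Q$ for $a\ne0$. Throughout, $\seq U$ and $\seq V$ are independent samples from $\nu$.

The \emph{second-order weight} $\seq i$ of $(\seq u,\seq v)$ counts the pairs $(u_k,v_k)$ in each of the $q+2$ orbits of $\F^*$ on $\F^2$. Spreading each normalized count evenly over its orbit gives a law $\mu$ on $\F^2$, which we call the \emph{type} of the pair. We consider only pairs of vectors of weight $w$, so both marginals of $\mu$ are $p$. Let $A_{\seq i}$ be the number of pairs of codewords of second-order weight $\seq i$. Yang's formula \cite[Theorem~III.9]{Yang} is
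\[
E[A_{\seq i}]=\binom n{\seq i}Q^{n-i_{00}}\,\frac{\coef(W(\seq x)^m,\seq x^{c\seq i})}{\binom{cn}{c\seq i}Q^{c(n-i_{00})}},
\]
where $i_{00}$ counts the pairs $(0,0)$ and $W$ enumerates $\chk\times\chk$ by second-order weight. Dividing by the square of \eqref{eq:first} gives
\begin{equation}\label{eq:ratio}
\frac{E[A_{\seq i}]}{E[A_w]^2}=\frac{P_1(\seq i)\,P_3(c\seq i)}{P_2(c\seq i)}.
\end{equation}
Here $P_1,P_2,P_3$ are the laws of the second-order weight of two independent uniform words of relative weight $w/n$ in $\F^n$, $\F^{cn}$ and $(\chk)^m$, respectively.

Put $I(\mu)=D(\mu\|p\otimes p)$ and
\begin{equation}\label{eq:J}
J(\mu)=\sup_F\Bigl\{d\,E_\mu[\ln F]-\ln E\prod_{k=1}^dF(U_k,V_k)\Bigr\},\qquad \Delta=\frac cdJ-(c-1)I,
\end{equation}
where $F>0$ is constant on orbits. By continuity we may let $F$ vanish where $\mu$ does. Stirling's formula for $P_1,P_2$ and the Chernoff bound for $P_3$ yield
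\begin{equation}\label{eq:exponent}
E[A_{\seq i}]\le n^{O(1)}e^{-n\Delta(\mu)}E[A_w]^2.
\end{equation}
The function $\Delta$ is lower semicontinuous in $(\omega,\mu)$. Hence a compact set of types on which $\Delta>0$ contributes an exponentially small multiple of $E[A_w]^2$.

We next evaluate the contribution of the types near $p\otimes p$. Let $\chi$ range over the $Q$ characters of $\F^*$. For trivial $\chi$ put $e_\chi(u)=(1\{u\ne0\}-\omega)/\sqrt{\omega(1-\omega)}$. Otherwise put $e_\chi=\chi/\sqrt\omega$, with $e_\chi(0)=0$. Together with the constant $1$, these functions form an orthonormal basis of $L^2(p)$. The kernel $\seq T(a,b)=P\{U_2=b\mid U_1=a\}$ is self-adjoint, fixes $1$, and commutes with multiplication of the argument by elements of $\F^*$. So $e_\chi$ is an eigenfunction, with real eigenvalue
\[
\rho_\chi=E\bigl[e_\chi(U_1)\overline{e_\chi(U_2)}\bigr].
\]

\begin{lemma}\label{le:local}
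Suppose that $\gamma\rho_\chi^2<1$ for all $\chi$. For every sufficiently small neighborhood $\mathcal N$ of $p\otimes p$,
\[
\sum_{\seq i:\,\mu\in\mathcal N}\frac{E[A_{\seq i}]}{E[A_w]^2}\longrightarrow\Pi_\omega:=\prod_\chi(1-\gamma\rho_\chi^2)^{-1/2}.
\]
\end{lemma}

\begin{IEEEproof}
Given the two weights, $\seq i$ is determined by the $Q$ overlap counts $|\{k:v_k=au_k\ne0\}|$, $a\in\F^*$. Consider the vector formed by the two weights and the overlap counts of a sample from $p\otimes p$ or $\nu\otimes\nu$. Each $P_l$ is the law of a sum of independent copies of such a vector, conditioned on the weights being equal to their means. The support of the vector contains $0$ and generates $L\times L\times\mathbb Z^Q$, with $L=\mathbb Z$ or $2\mathbb Z$. For $\nu\otimes\nu$ this holds because two words of weight two can overlap in a single position with any ratio. By the local limit theorem for the exponentially tilted laws \cite{BR}, uniformly near $p\otimes p$, each $P_l$ has the form $(1+o(1))n^{-Q/2}a_l(\mu)e^{-nb_l(\mu)}$ with smooth $a_l,b_l$. Replacing $a_l$ by its value at $p\otimes p$, and $b_l$ by its quadratic Taylor polynomial, gives the usual Gaussian approximation.

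To find the covariances, use the statistics $\sum_ke_\chi(u_k)\overline{e_\chi(v_k)}$. For fixed weights they are an invertible affine function of the overlap counts, and they are uncorrelated with the weights and with each other. Their variance per coordinate is $1$ under $p\otimes p$. Under $\nu\otimes\nu$ it is
\[
\frac1d\sum_{k,l}\bigl|E[e_\chi(U_k)\overline{e_\chi(U_l)}]\bigr|^2=1+s_\chi,\qquad s_\chi=(d-1)\rho_\chi^2.
\]
Pass to real orthonormal coordinates. If $\seq i$ has standardized coordinate $z$, then $c\seq i$ has standardized coordinate $\sqrt c\,z$. Since $(c-1)s_\chi<1$, the exponent of \eqref{eq:ratio} has a nondegenerate local maximum at $p\otimes p$. Laplace's method gives the limit
\[
\prod_\chi\int\frac{1}{\sqrt{2\pi(1+s_\chi)}}\exp\Bigl(-\frac{z^2}2+\frac{cz^2}2-\frac{cz^2}{2(1+s_\chi)}\Bigr)dz=\prod_\chi\bigl(1-(c-1)s_\chi\bigr)^{-1/2}.
\]
\end{IEEEproof}

In the \emph{planted model} we choose a uniform vector $\seq u$ of weight $w$, with support $S$, and condition the ensemble on $\seq u$ being a codeword. Equivalently, we also choose a uniform word $\seq y\in(\chk)^m$ of weight $cw$. The sockets of $S$ are matched uniformly to the nonzero positions of $\seq y$, with the labels that carry $\seq u$ to $\seq y$. The other sockets are matched and labeled uniformly. The $m$ blocks of $\seq y$ are independent samples from $\nu$ conditioned on an event of probability $\Theta(n^{-1/2})$. So their empirical law is within any fixed distance of $\nu$, except with exponentially small probability.

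\begin{definition}
A sequence of weights $w$ is \emph{decoupled} if $\gamma\rho_\chi^2<1$ for all $\chi$ and the following holds for every neighborhood $\mathcal N$ of $p\otimes p$. In the planted model, the number of codewords $\seq v$ of weight $w$ for which $(\seq u,\seq v)$ has type outside $\mathcal N$ is $o(E[A_w])$ in probability.
\end{definition}

The planted mean of the number of $\seq v$ with a given $\seq i$ is $E[A_{\seq i}]/E[A_w]$. By \eqref{eq:exponent}, compact sets of types with $\Delta>0$ may therefore be ignored when checking the definition.

\begin{theorem}\label{th:limit}
If $w$ is decoupled, then $A_w/E[A_w]$ converges in distribution to
\begin{equation}\label{eq:W}
\mathcal W_\omega=\prod_{\ell\ge1}\prod_{a\in\F^*}(1+\theta_{\ell,a})^{Z_{\ell,a}}\exp\Bigl(-\frac{\gamma^\ell\theta_{\ell,a}}{2\ell Q}\Bigr),\qquad\theta_{\ell,a}=\sum_\chi\chi(a)\rho_\chi^\ell,
\end{equation}
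where the $Z_{\ell,a}$ are independent Poisson variables of mean $\gamma^\ell/(2\ell Q)$. Moreover, $\mathcal W_\omega>0$ almost surely.
\end{theorem}

\begin{IEEEproof}
We use Janson's theorem \cite[Theorem~1]{Janson}. Let $Y\ge0$, and let the counts $X_i$ converge jointly to independent Poisson variables $Z_i$ with means $m_i$. Suppose that under the law biased by $Y$ the same holds with means $m_i(1+\theta_i)>0$, and that $\limsup E[Y^2]/E[Y]^2\le\exp(\sum m_i\theta_i^2)<\infty$. Then $Y/E[Y]$ converges in distribution to $\prod(1+\theta_i)^{Z_i}e^{-m_i\theta_i}$, which is almost surely positive.

Consider a rooted, oriented cycle through $\ell\ge1$ variables. At each variable divide the outgoing label by the incoming one, and call the product of these ratios the \emph{gain}. The expected number of such cycles with gain $a$ is asymptotic to
\[
\frac{(nc(c-1))^\ell(md(d-1))^\ell}{(cn)^{2\ell}\,Q}=\frac{\gamma^\ell}Q.
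\]
In the planted model, prescribe also the ratios $a_1,\dots,a_\ell$ and the entries $b_k,b_k'$ of $\seq y$ at which the cycle enters and leaves its $k$th check. That check contributes the factor $p(b_k)\seq T(b_k,b_k')$. The next variable contributes $1\{b_{k+1}=a_kb_k'\}/(Qp(b_{k+1}))$, whether or not it lies in $S$. Let $\seq D_a$ be the permutation matrix of multiplication by $a$. Since it commutes with $\seq T$, summation gives the limiting mean
\[
\frac{\gamma^\ell}Q\,\mathrm{tr}(\seq T^\ell\seq D_a)=\frac{\gamma^\ell}Q(1+\theta_{\ell,a}).
\]
The trace is at least $\seq T(0,0)^\ell>0$. Each cycle has $2\ell$ rooted orientations, and reversal inverts the gain, so we count cycles by $\ell$ and $\{a,a^{-1}\}$. In both models the same calculation factors over disjoint cycles. Distinct cycles that meet form a graph with more edges than vertices and contribute $O(1/n)$. By the method of factorial moments, the counts are asymptotically independent and Poisson. Orthogonality of characters gives
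\[
\sum_{\ell,a}\frac{\gamma^\ell\theta_{\ell,a}^2}{2\ell Q}=\sum_{\ell,\chi}\frac{(\gamma\rho_\chi^2)^\ell}{2\ell}=\ln\Pi_\omega.
\]

Fix $\mathcal N$ as in Lemma~\ref{le:local}. Let $Y$ count the codewords of weight $w$ that have at most $\epsilon_nE[A_w]$ partners of type outside $\mathcal N$. If $\epsilon_n\to0$ slowly enough, decoupling gives $E[A_w-Y]=o(E[A_w])$. The laws biased by $Y$ and by $A_w$ then differ by $o(1)$ in total variation, and the latter is the planted law of the code. Also $E[Y^2]\le(\Pi_\omega+o(1))E[A_w]^2$. Janson's theorem applies to $Y$, and $(A_w-Y)/E[A_w]\to0$ in probability.
\end{IEEEproof}

\section{Second-Order Weight Distributions of High-Rate Ensembles}\label{sec:high}

In this section $c$ is fixed and $d$ is sufficiently large. We use the parameters
\[
\lambda=dQx,\qquad\alpha=d^{-1/(c-2)},\qquad\kappa=Q\alpha.
\]
For a type $\mu$, let $r=\mu/(p\otimes p)$ and $r_a=r(1,a)$. Angle brackets denote the average over $a\in\F^*$. Thus $\omega^2\av r$ is the relative size of the intersection of the two supports, and
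\begin{equation}\label{eq:rbound}
\av r\le1/\omega,\qquad\max_ar_a\le Q\av r.
\end{equation}
The first two lemmas come from suitable choices of $F$ in \eqref{eq:J}.

\begin{lemma}\label{le:sparse}
Let $\lambda\le\ln^2d$. Then $\gamma\rho_\chi^2<1$ for all $\chi$. There is $\eta_0=\eta_0(c)>0$ such that $\Delta(\mu)>0$ whenever $\mu\ne p\otimes p$ and
\begin{equation}\label{eq:cond}
(1+\lambda)^2\bigl(1+\max_ar_a\bigr)^{1-2/c}\le\eta_0d,\qquad\lambda^2(1+\av r)^{1-1/c}\le\eta_0d.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The words of length $k$ with a given nonzero sum have enumerator $g_k=[(1+Qx)^k-(1-x)^k]/q$, which increases with $k$. Those with zero sum have enumerator $g_k+(1-x)^k$. Put $g=g(x)$ and $\zeta=g_{d-1}/g=\omega/(Qx)$. For $j\ge1$ and nonzero $y_1,\dots,y_j$,
\begin{equation}\label{eq:marginal}
P\{U_1=y_1,\dots,U_j=y_j\}\le x^j\Bigl(\zeta+g^{-1}1\Bigl\{\sum y_k=0\Bigr\}\Bigr).
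\end{equation}
Since $(d-1)x\le g_{d-1}\le g$, we have
\begin{equation}\label{eq:aux}
\omega\le\frac\lambda d,\qquad\frac{\lambda^2\zeta}d=\lambda\omega,\qquad\frac{\lambda^2}{dQg}\le2\omega.
\end{equation}
In particular $P\{U_1U_2\ne0\}\le(\lambda+2)\omega/d$. Hence $|\rho_\chi|\le2(\lambda+2)/d$, which proves the first claim.

Let $\psi(s)=s\ln s-s+1$, so that $I=E_{p\otimes p}[\psi(r)]$. The marginal constraints give $r-1=-\omega(\av r-1)/(1-\omega)$ when exactly one argument is zero, and $r-1=\omega^2(\av r-1)/(1-\omega)^2$ at $(0,0)$. As $\psi(s)\le(s-1)^2$, these points contribute at most $3\omega^3(\av r-1)^2$ to $I$. On $[0,1/\omega]$ we have $\omega(s-1)^2\le C\psi(s)/\ln(1/\omega)$. Jensen's inequality now gives
\begin{equation}\label{eq:I}
(1-1/c)I\le\vartheta\omega^2\av{\psi(r)},\qquad\vartheta:=1-1/c+C/\ln d.
\end{equation}

Take $F=1+t$, where $t=t_a:=r_a^\vartheta-1$ on the orbit of $(1,a)$, $a\neq0$, and $t=0$ when an argument is zero. Let $j\ge2$, and fix the ratios $a_1,\dots,a_j$. The equations $\sum y_k=\sum a_ky_k=0$ have at most $Q^{j-2}$ solutions in $(\F^*)^j$ unless all $a_k$ are equal, and at most $Q^{j-1}$ in that case. So \eqref{eq:marginal} gives
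\[
E\prod_{k=1}^j|t(U_k,V_k)|\le\Bigl(\frac\lambda d\Bigr)^{2j}\Bigl[\Bigl(\zeta+\frac1{Qg}\Bigr)^2\av{|t|}^j+\frac{\av{|t|^j}}{g^2Q^j}\Bigr].
\]
Condition \eqref{eq:cond} implies $1+r_a\le d^3$, so $(1+r_a)^\vartheta\asymp(1+r_a)^{1-1/c}$, and similarly for $\av r$. For small $\eta_0$ it follows that $\lambda^2|t_a|/(dQ)\le\lambda^2\av{|t|}/d\le1$. Expand $\prod_k(1+t(U_k,V_k))$ and use $\binom dj\le d^j/j!$, the bound $f(s)\le s^2$ on $[0,1]$, and \eqref{eq:aux}. This yields
\[
E\prod_{k=1}^dF(U_k,V_k)\le1+d\omega^2\av t+2(\lambda+2)^2\omega^2\av{t^2}.
\]
Since $E_\mu[\ln F]=\vartheta\omega^2\av{r\ln r}$, we obtain from \eqref{eq:I}
\[
\Delta\ge c\omega^2\Bigl\langle1+\vartheta(r-1)-r^\vartheta-\frac{2(\lambda+2)^2}d(r^\vartheta-1)^2\Bigr\rangle.
\]
Now $1+\vartheta(r-1)-r^\vartheta\asymp(r-1)^2/(1+r)$ and $(r^\vartheta-1)^2\asymp(r-1)^2(1+r)^{2\vartheta-2}$. By the first condition in \eqref{eq:cond}, with $\eta_0$ small, every term with $r_a\ne1$ is positive.
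\end{IEEEproof}

\begin{lemma}\label{le:dense}
If $q\le d$ and $\lambda\ge\ln^2d$, then $\gamma\rho_\chi^2<1$ for all $\chi$, and $\Delta(\mu)>0$ for all $\mu\ne p\otimes p$.
\end{lemma}

\begin{IEEEproof}
The law $\nu$ is the product of $d$ copies of $\tilde p(u)=x^{\wt(u)}/(1+Qx)$, conditioned on zero sum. The nontrivial Fourier coefficients of $\tilde p$ equal $z=(1-x)/(1+Qx)$, and $z^{d-2}\le e^{-(\ln^2d)/2}$. Hence both $p\otimes p$ and the law of $(U_1,U_2)$ equal $(1+O(d^{-10}))\,\tilde p\otimes\tilde p$ pointwise. This gives $\rho_\chi=O(d^{-10})$ and $\omega\ge(\ln^2d)/(2d)$.

For $0\le s\le1$ put $\mu_s=(1+s(r-1))\,\tilde p\otimes\tilde p$. Summing over the additive characters $\xi$ of $\F^2$, as in the MacWilliams identity of \cite{Yang}, we have
\[
G(s):=E\prod_k\bigl(1+s(r(U_k,V_k)-1)\bigr)=\frac{\sum_\xi\hat\mu_s(\xi)^d}{(1+Qz^d)^2}.
\]
The choice $F=r$ gives $\Delta\ge I-(c/d)\ln G(1)$. As $G(1)\le2q^2<d^3$, we may assume $I\le3c(\ln d)/d=o_d(1)\,\omega$.

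For nontrivial $\xi$ we have $\hat\mu(\xi)=1-(q/Q)\mu\{L\ne0\}$, where $L$ is a nonzero linear form. Under $p\otimes p$ the probability of $L\ne0$ lies in $[\omega,Q/q]$. By the Hellinger bound, its square root changes by at most $\sqrt I$ on passing to $\mu$. Therefore $|\hat\mu_s(\xi)|\le1-\omega/3$ for all $s$, and so $|\hat\mu_s(\xi)|^{d-2}=O(d^{-10})$.

Let $v=\|\mu-p\otimes p\|_1$. The derivative of $\hat\mu_s(\xi)$ in $s$ has modulus at most $2v$, and it is $O(d^{-10})v$ for trivial $\xi$. Hence $|G''|\le o_d(1)v^2$. Also $G(0)=1$ and $G'(0)=d\,E_{p\otimes p}[r-1]=0$. Pinsker's inequality gives $\ln G(1)\le I$, so $\Delta\ge(1-c/d)I>0$.
\end{IEEEproof}

These lemmas do not cover all types when $\omega$ is close to $\delta$. To describe that range, put $M(\lambda)=\lambda f'(\lambda)/f(\lambda)$. This is the mean of $\Po_\lambda$, the Poisson law conditioned to be at least $2$. It increases from $2$ to $\infty$, and $M(\lambda_c)=c$. Define $k$ and $B$ by
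\[
(c-2)\ln k(\lambda)=(c-1)\ln f'(\lambda)-\ln\lambda-(c-1)+\frac c{M(\lambda)},\qquad B(\lambda)=\frac{\lambda f'(\lambda)}{k(\lambda)}.
\]
Differentiation gives
\[
(\ln k)'=\Bigl(\frac{f''}{f'}+\frac1\lambda\Bigr)\frac{c-1-c/M}{c-2},\qquad(\ln B)'=\Bigl(\frac{f''}{f'}+\frac1\lambda\Bigr)\frac{c/M-1}{c-2}.
\]
So $k$ is an increasing bijection of $(0,\infty)$, with $k(\lambda)\asymp\lambda$ for bounded $\lambda$, and $B$ has its unique maximum at $\lambda_c$. The constants \eqref{eq:constants} are $Q_*=k(\lambda_c)/\alpha$ and $\delta_*=B(\lambda_c)\alpha^{c-1}$.

\begin{lemma}\label{le:scale}
If $\lambda=O(1)$ and $\lambda/Q=o_d(1)$, then
\[
\omega=(1+o_d(1))\frac{\lambda f'(\lambda)}{dQ},\qquad\frac{\phi(\omega)}\omega=(c-2)\ln\frac{k(\lambda)}\kappa+o_d(1).
\]
If $\kappa=O(1)$, then $\phi'(\delta)>0$, and the parameter $\lambda$ attached to $\delta$ satisfies $k(\lambda)=(1+o_d(1))\kappa$ and $\delta=(1+o_d(1))B(\lambda)\alpha^{c-1}$.
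\end{lemma}

\begin{IEEEproof}
By \eqref{eq:pi}, $Q(g-1)$ and $Qxg'$ equal $f(\lambda)$ and $\lambda f'(\lambda)$ with relative error $O(1/d+\lambda/Q)$. In particular $g=1+o_d(1)$. Substitution in $d\omega=xg'/g$ and in \eqref{eq:phi} gives the first claim. For the second, apply it at $\lambda=k^{-1}((1\pm\eta)\kappa)$ with small fixed $\eta$, where $\lambda/Q=O(\alpha)$. Finally,
\[
\phi'(\omega)=(c-1)\ln\frac\omega{Q(1-\omega)}-c\ln x=\frac{\phi(\omega)}\omega+c-1-\frac c{M(\lambda)}+o_d(1),
\]
which is positive at $\delta$.
\end{IEEEproof}

The next proposition is the main step. Over a large field, a support that contains an unusually dense subgraph carries many linearly independent codewords. For $\lambda<\lambda_c$ a typical planted support has no such subgraph, and we count partners only after imposing this.

\begin{proposition}\label{pr:window}
Fix $K\ge1$ and let $d\ge d_0(c,K)$. If $\kappa/K\le\lambda\le\min\{K\kappa,\lambda_c-1/K\}$ and $E[A_w]\to\infty$, then $w$ is decoupled.
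\end{proposition}

\begin{IEEEproof}
The condition on $\rho_\chi$ is in Lemma~\ref{le:sparse}. By Lemma~\ref{le:scale},
\begin{equation}\label{eq:scales}
\kappa=O(1),\qquad\omega\asymp Q\alpha^c,\qquad d\omega\asymp Q\alpha^2,\qquad x\asymp\alpha^{c-1},\qquad\zeta\asymp\alpha.
\end{equation}

\emph{Step 1: the planted support.} Given its check degrees, the graph between $S$ and $\partial S$ is the configuration model of Appendix~\ref{app:exp}. The fraction of its checks that have degree $j\ge2$ converges to
\[
\frac{\binom dj\pi_j(\lambda/d)^j}{g-1}\le(1+o_d(1))\Po_\lambda(j).
\]
So w.h.p.\ the degree sequence is $C$-tame and has $\dv=o_d(1)$, and $w/|\partial S|=M(\lambda)/c+o_d(1)$ stays below $1$ by a fixed margin. By Lemmas~\ref{le:exp} and \ref{le:hall}, for every small $\eta>0$ there is $\epsilon\in(0,1)$ such that, for large $d$, w.h.p.:
\begin{itemize}
\item[(G1)] $|\partial T|\ge(c-1.1)|T|$ for all $T\subseteq S$ with $|T|\le\eta w$;
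\item[(G2)] $|\partial T\cap\partial(S\setminus T)|\ge\epsilon w$ for all $T\subseteq S$ with $\eta w\le|T|\le(1-\eta)w$;
\item[(G3)] $|\partial T|\ge(1+\epsilon)|T|$ for all $T\subseteq S$;
\item[(G4)] every family of disjoint cycles has $o(n)$ members.
\end{itemize}
Property (G4) holds because the planted mean of the number of cycles of each fixed length is bounded, as computed in the proof of Theorem~\ref{th:limit}.

\emph{Step 2: for small $\eta$, w.h.p.\ no nonzero codeword has weight $s\le2\eta w$.} Suppose that the support of such a word has $s_0$ elements outside $S$. There are at most $(Cw/s)^s\omega^{-s_0}$ such supports. The checks partition the $cs$ sockets into $l\le cs/2$ blocks of size at least two, in one of at most $C^ss^{cs-l}$ ways. Let $l_0\le cs_0/2$ of the blocks contain no socket of $S$.

Condition on a tame degree sequence and apply \eqref{eq:blocks} to the sockets in $S$. Of the other sockets, $cs_0-l_0$ must hit a check that is already determined, and each does so with probability at most $d/n=d\omega/w$. So the partition occurs with probability at most $C^sw^{l-cs}(d\omega)^{cs_0-l_0}$. The probability that some nonzero values on the $s_0$ variables satisfy the $l_0$ checks is at most $Q^{s_0-l_0}$. By \eqref{eq:scales},
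\[
\omega^{-s_0}(d\omega)^{cs_0-l_0}Q^{s_0-l_0}\le C^s\kappa^{cs_0-2l_0}\le C^s.
\]
The remaining factors are at most $C^s(s/w)^{(c-1)s-l}\le(C\sqrt{s/w})^s$. For small $\eta$ the sum over $s\le2\eta w$ tends to zero. We fix such an $\eta\le1/3$.

\emph{Step 3: small overlaps.} For a codeword $\seq v$ of weight $w$, let $T$ be the intersection of its support with $S$. Put $t=|T|$ and $\beta=t/w$, so that $\av r=\beta/\omega$. Suppose that $\beta\le\alpha^{2/3}$. Then $\max r_a=O(\beta\alpha^{-c})$, while $(\alpha^{-c})^{1-2/c}=d$. Also
\[
\frac{\lambda^2}d\av r^{1-1/c}\asymp(Q^c\omega\beta^{c-1})^{1/c}=O\bigl((\beta^{c-1}/\alpha)^{1/c}\bigr)=o_d(1).
\]
So \eqref{eq:cond} holds, and Lemma~\ref{le:sparse} disposes of these types outside $\mathcal N$.

\emph{Step 4: a bound for larger overlaps.} Let $t>\alpha^{2/3}w$, so that $t\ge\omega w$. Fix a vector $\seq z$ with support $T\subseteq S$, and condition on the edges at $S$ and their labels. These prescribe the values that $\seq z$ places on $ct$ check sockets. By \eqref{eq:marginal}, at most $g^mx^{-cw}x^{ct}C^t\alpha^{\wt(\seq H\seq z)}$ words of weight $cw$ in $(\chk)^m$ take these values. Hence the expected number of codewords of weight $w$ that agree with $\seq z$ on $S$ is at most this quantity times
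\[
\binom{n-w}{w-t}Q^{w-t}\Big/\left[\binom{c(n-w)}{c(w-t)}Q^{c(w-t)}\right].
\]
Divide by \eqref{eq:first}. Up to polynomial factors, $\coef(g^m,x^{cw})$ is $g^mx^{-cw}$ and $\binom{ca}{cb}$ is $\binom ab^c$. Moreover $\binom nw/\binom{n-w}{w-t}\le(e/\omega)^te^{O(\omega w)}$. So the quotient is at most
\begin{equation}\label{eq:extension}
n^{O(1)}\bigl[C(Q/\omega)^{c-1}x^c\bigr]^t\alpha^{\wt(\seq H\seq z)}\le n^{O(1)}C^t\alpha^{\wt(\seq H\seq z)},
\end{equation}
by \eqref{eq:scales}.

We now average over the labels at $S$, keeping the graph fixed. Put $\xi_i=z_i/u_i$ for $i\in S$. Let $F\subseteq\partial T$ be the set of checks on whose neighbors in $S$ the function $\xi$ is not constant. The nonzero entries of $\seq y$ at a check are uniform subject to having sum zero, independently for different checks. So $\seq z$ satisfies a check in $F$ with probability at most $2/Q$: for $Q\ge2$ the probability is at most $Q^{-2}/\pi_j$, and for $Q=1$ the bound is trivial. Let $F_0$ consist of the checks in $F$ that have exactly one edge to $T$ or exactly two edges to $S$. These are never satisfied. Therefore
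\[
E\bigl[\alpha^{\wt(\seq H\seq z)}\bigr]\le\alpha^{|F_0|}(\alpha+2/Q)^{|F\setminus F_0|}\le C^t\kappa^{|F_0|}Q^{-|F|}.
\]
Call the checks in $\partial T\setminus F$ \emph{links}. A link has at least two edges to $T$ and none to $S\setminus T$. The links divide $T$ into connected components, say $b$ of them, and $\xi$ is constant on each. Thus all $\seq z$ with given $(T,F)$ together contribute, relative to $E[A_w]$, at most
\begin{equation}\label{eq:TF}
n^{O(1)}C^t\kappa^{|F_0|}Q^{b-|F|}.
\end{equation}
Let $T_0$ be the union of the acyclic components and $T_1=T\setminus T_0$. Let $\ell_0$ and $\ell_1$ be their numbers of links. By (G4),
\begin{equation}\label{eq:components}
b\le|T_0|-\ell_0+o(n).
\end{equation}

\emph{Step 5: $\alpha^{2/3}w<t\le\eta w$.} By (G1), $\ell_1\le c|T_1|-|\partial T_1|\le1.1|T_1|$. With \eqref{eq:components} this gives
\[
|F|-b\ge|\partial T|-\ell_1-|T_0|-o(n)\ge0.8t-o(n),\qquad|F_0|\ge2|\partial T|-ct\ge0.8t.
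\]
So \eqref{eq:TF} is at most $e^{o(n)}(C\alpha^{0.8})^t$. There are at most $\binom wt2^{ct}\le(C\alpha^{-2/3})^t$ pairs $(T,F)$. For large $d$ the total is exponentially small.

\emph{Step 6: $t>\eta w$.} If $\xi$ takes one value $a$ on more than $(1-\eta)w$ points, then $a\ne0$ and $\wt(\seq v-a\seq u)<2\eta w$. By Step~2, $\seq v=a\seq u$. This accounts for only $Q=o(E[A_w])$ codewords.

Otherwise some union of level sets of $\xi$ has size between $\eta w$ and $(1-\eta)w$, so $|F|\ge\epsilon w$ by (G2). By (G3) and \eqref{eq:components},
\[
|F|\ge|\partial T_0|-\ell_0\ge(1+\epsilon)b-o(n),\qquad\text{whence}\qquad|F|-b\ge\epsilon^2w/2-o(n).
\]
If $Q\ge\alpha^{-1/2}$, then \eqref{eq:TF} is at most $e^{o(n)}(C\alpha^{\epsilon^2/4})^w$. If $Q<\alpha^{-1/2}$, then $\kappa<\alpha^{1/2}$ and $\lambda=o_d(1)$. In that case all but $o_d(1)w$ checks of $\partial S$ have exactly two edges to $S$. So $|F_0|\ge\epsilon w/2$, and the same bound holds. There are at most $2^{(c+1)w}$ pairs $(T,F)$, so for large $d$ the total is again exponentially small. Markov's inequality completes the proof.
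\end{IEEEproof}

\section{Applications to Individual Codes}\label{sec:app}

We begin with a lower bound on the distance that needs no assumption on the size of $d$. Put
\[
\Phi(\omega,x,s)=(1-c)\bigl(h(\omega)+\omega\ln Q\bigr)+\frac cd\ln\bigl(1+s(g(x)-1)\bigr)-\omega\ln(sx^c).
\]

\begin{theorem}\label{th:lower}
Let $d>c\ge3$ and let $q$ be arbitrary. If $\inf_{x>0,\,1\le s\le q}\Phi(\omega,x,s)<0$ for all $\omega\in(0,\omega_0]$, then $\dmin>\omega_0n$ w.h.p. This holds with some $\omega_0>\delta$ whenever the parameter $x$ attached to $\delta$ satisfies
\begin{equation}\label{eq:criterion}
xg'(x)/(g(x)-1)>c.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The support $S$ of a codeword of minimum weight $w$ is a minimal dependent set of columns of $\seq H$. These columns have rank $w-1$, so $|\partial S|\ge w-1$. Hence $P\{\dmin=w\}\le s^{1-w}E\sum s^{|\partial S|}$ for $s\ge1$, where the sum is over the codewords of weight $w$. The expectation is given by the exact formula in \eqref{eq:first} with $g$ replaced by $1+s(g-1)$. Thus $P\{\dmin=w\}\le n^{O(1)}e^{n\Phi(w/n,x,s)}$. The infimum of $\Phi$ is upper semicontinuous, so it is bounded away from zero on compact subsets of $(0,\omega_0]$. Weights below $\delta n/2$ are absent w.h.p., and the first claim follows.

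The infimum is at most $\phi$, which is negative on $(0,\delta)$. At $\omega=\delta$ and $s=1$ we have $\Phi=0$ and $\partial\Phi/\partial s=[c(g-1)-xg']/(dg)$, which is negative under \eqref{eq:criterion}. So the infimum is negative at $\delta$, and hence slightly beyond it.
\end{IEEEproof}

\begin{example}
Let $(c,d,q)=(3,6,256)$. At $Qx=0.9$ we have $\omega\approx0.072$ and $\phi(\omega)\approx-0.022$, so $\omega<\delta$. The left side of \eqref{eq:criterion} is already about $3.16$, and it increases with $x$. Thus the relative distance of this ensemble is w.h.p.\ bounded away from $\delta$.
\end{example}

\begin{theorem}\label{th:distance}
For every $c\ge3$ and $\epsilon\in(0,1)$ there are $d_0$ and $\epsilon'>0$ such that the following holds for all $d\ge d_0$ and all prime powers $q$.
\begin{itemize}
\item[(a)] If $q-1\le(1-\epsilon)Q_*$, then $\dmin-\delta n-(\ln n)/(2\phi'(\delta))$ is bounded in probability.
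\item[(b)] W.h.p.\ $\dmin\le(1+\epsilon)\delta_*n$. If $q-1\ge Q_*$, then also $\dmin\ge(1-\epsilon)\delta_*n$ w.h.p.
\item[(c)] If $q-1\ge(1+\epsilon)Q_*$, then $\dmin\ge(1+\epsilon')\delta n$ w.h.p.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) Put $w_n=\delta n+(\ln n)/(2\phi'(\delta))$. Summing \eqref{eq:first} over $\delta n/2\le w\le w_n-j$ shows that $\limsup_nP\{\dmin\le w_n-j\}\to0$ as $j\to\infty$. Conversely, let $w-w_n\to\infty$ arbitrarily slowly. Then $E[A_w]\to\infty$. By Lemma~\ref{le:scale}, the parameter $\lambda$ attached to $\delta$ satisfies the hypothesis of Proposition~\ref{pr:window} with $K=K(c,\epsilon)$. By Theorem~\ref{th:limit}, $A_w>0$ w.h.p.

(b) By Proposition~\ref{pr:violator}, w.h.p.\ there is a set $S$ with $|\partial S|<|S|\le(1+\epsilon)\delta_*n$. Its columns are dependent, which proves the upper bound. For the lower bound, write any $\omega\le(1-\epsilon)\delta_*$ as $yf'(y)/(dQ_*)$. Then $y$ is smaller than $\lambda_c$ by a margin depending only on $c$ and $\epsilon$. Take $s=Q/Q_*$ and $x=y/(dQ)$. By \eqref{eq:pi}, $s(g(x)-1)\le f(y)/Q_*$, and therefore
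\[
\Phi(\omega,x,s)/\omega\le(c-2)\ln\bigl(k(y)/k(\lambda_c)\bigr)+O(\omega)<0.
\]
Now apply Theorem~\ref{th:lower}.

(c) We show that $\delta/\delta_*$ stays below $1$ by a margin depending only on $c$ and $\epsilon$. The claim then follows from (b) with a smaller $\epsilon$. Define $y>\lambda_c$ by $k(y)=(1+\epsilon)k(\lambda_c)$. Choose $\eta>0$ with $B(y)<(1-\eta)B(\lambda_c)$, and put $R=(1-\eta)k(y)/\alpha\le Q$ and $\tau=f(y)/R$. Let $G(v)=(1+v)^d-1-dv$. By \eqref{eq:pi}, for every $x>0$,
\[
\ln g(x)\ge\ln\Bigl(1+\frac{1-1/Q}QG(Qx)\Bigr)\ge h(\tau)+\tau\ln\Bigl(\frac{1-1/Q}QG(Qx)\Bigr).
\]
Choose $\omega$ so that $\tau\ln G(v)-d\omega\ln v$ is minimized at $v=y/d$. Then
\[
\omega=(1+o_d(1))\frac{\tau M(y)}d=(1+o_d(1))\frac{B(y)}{1-\eta}\,\alpha^{c-1}.
\]
Inserting the bound on $\ln g$ into \eqref{eq:phi} gives
\[
\frac{\phi(\omega)}\omega\ge-(c-2)\ln(1-\eta)+\Bigl(1-\frac{c\tau}{d\omega}\Bigr)\ln\frac QR-o_d(1).
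\]
The middle term is nonnegative because $M(y)>c$. So $\phi(\omega)>0$ and $\delta<\omega$, as required.
\end{IEEEproof}

\begin{remark}
If $(1-\epsilon)Q_*<q-1<Q_*$, Lemma~\ref{le:scale} gives $\delta\ge(1-O(\epsilon))\delta_*$, and the upper bound in (b) still applies. So the relative distance is determined for every field up to a factor $1+o_d(1)$.
\end{remark}

For the weight distribution as a whole, the average fails at a smaller field size.

\begin{theorem}\label{th:weight}
For every $c\ge3$ and $\epsilon>0$ there are $d_0$ and $K_0=K_0(c)$ such that the following holds for all $d\ge d_0$ and all prime powers $q$.
\begin{itemize}
\item[(a)] If $q\le d^{1/(c-1)-\epsilon}$ and $w/n\to\omega\in(\delta,1-1/q]$, with $cw$ even when $q=2$, then $A_w/E[A_w]$ converges in distribution to the positive variable $\mathcal W_\omega$ of \eqref{eq:W}. If moreover $\omega\ge K_0\delta$, then
\[
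\frac{E[A_w^2]}{E[A_w]^2}\longrightarrow\prod_\chi\bigl(1-(c-1)(d-1)\rho_\chi^2\bigr)^{-1/2}.
\]
\item[(b)] If $q\ge d^{1/(c-1)+\epsilon}$, then there are $\omega\in(\delta,1-1/q)$ and $\eta>0$ such that $A_w\le e^{-\eta n}E[A_w]$ w.h.p.\ whenever $w/n\to\omega$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) Here $\kappa=o_d(1)$. Let $K=K(c)$ be large. By Lemma~\ref{le:scale}, $\omega>\delta$ implies $\lambda\ge\kappa/K$, and $\omega\ge K_0\delta$ implies $\lambda\ge K\kappa$ for a suitable $K_0$. If $\lambda\le K\kappa$, then $w$ is decoupled by Proposition~\ref{pr:window}.

For $\lambda\ge K\kappa$ we claim that $\gamma\rho_\chi^2<1$ and that $\Delta>0$ at every type other than $p\otimes p$. If $K\kappa\le\lambda\le1$, then $g\le e$, and \eqref{eq:aux} gives $\omega\ge\lambda^2/(6dQ)$. Hence
\[
(Q/\omega)^{1-2/c}\le(6/K^2)^{1-2/c}d,\qquad\lambda^2\omega^{-(1-1/c)}=O\bigl((dQ)^{1-1/c}\bigr)=O(d^{1-\epsilon/2}).
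\]
By \eqref{eq:rbound}, condition \eqref{eq:cond} holds for all types. If $1\le\lambda\le\ln^2d$, then $\omega\ge1/(6dQ)$ by monotonicity. Both $(dQ^2)^{1-2/c}$ and $(dQ)^{1-1/c}$ are smaller than $d$ by a power of $d$, so \eqref{eq:cond} holds again. The claim now follows from Lemmas~\ref{le:sparse} and \ref{le:dense}. By \eqref{eq:exponent} and Lemma~\ref{le:local}, it implies both decoupling and the formula for the second moment. Theorem~\ref{th:limit} gives the limit law.

(b) If $Q\ge2Q_*$, use Theorem~\ref{th:distance}(c). Otherwise let $\lambda$ be a large constant, depending on $c$ and $\epsilon$. Lemma~\ref{le:scale} gives $\phi(\omega)>0$ and $\phi(\omega)/\omega=\ln d-(c-2)\ln Q+O(1)$. In the planted model $|\partial S|\le2cw/M(\lambda)$, except with exponentially small probability. So the codewords whose supports violate this inequality contribute an exponentially small fraction of $E[A_w]$.

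By \eqref{eq:pi}, a stopping set $S$ of size $w$ is the support of at least $Q^w(2Q)^{-|\partial S|}$ codewords on average over the labels. Hence the expected number of stopping sets of size $w$ that satisfy the inequality is at most
\[
E[A_w]\,Q^{-w}(2Q)^{2cw/M(\lambda)}=\exp\Bigl(w\Bigl[\ln d-\Bigl(c-1-\frac{2c}{M(\lambda)}\Bigr)\ln Q+O(1)\Bigr]\Bigr).
\]
This tends to zero if first $\lambda$ and then $d$ are large. So w.h.p.\ there is no such set, and Markov's inequality bounds the number of the remaining codewords.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

For fixed $c\ge3$ and large $d$, the ensemble average describes the weight distribution on $(\delta,1-1/q]$ up to the field size $d^{1/(c-1)+o_d(1)}$, and the minimum distance up to the field size $(1+o_d(1))Q_*$. Beyond $Q_*$, the distance is determined to leading order by the graph alone. We have not treated Gallager's original ensemble or relative weights above $1-1/q$. The exact thresholds for small $d$, where we have only Theorem~\ref{th:lower}, also remain open.

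\appendices
\section{Two Lemmas for the Proof of Proposition~\ref{pr:window}}\label{app:exp}

Let $\seq j=(j_1,\dots,j_N)$ satisfy $j_a\ge2$ and $\sum j_a=cw$, with $\max j_a$ bounded as $w\to\infty$. The \emph{configuration model} matches the sockets of $w$ variables of degree $c$ uniformly to those of $N$ checks of degrees $j_a$. We call $\seq j$ \emph{$K$-tame} if $\sum_a(j_a)_i\le K^iw$ for all $i\ge1$. We put $\dv=\inf_\lambda D(\Lambda\|\Po_\lambda)$, where $\Lambda$ is the empirical law of $\seq j$.

Suppose that $i$ variable sockets are partitioned into $l$ blocks. For a $K$-tame sequence,
\begin{equation}\label{eq:blocks}
P\{\text{each block is joined to a single check}\}\le K^iw^l/(cw)_i\le(eK)^iw^{l-i}.
\end{equation}
The number of such partitions is at most $l^i/l!\le e^ii^{i-l}$.

\begin{lemma}\label{le:exp}
Let $\seq j$ be $K$-tame.
\begin{itemize}
\item[(a)] There is $\eta_1=\eta_1(c,K)>0$ such that w.h.p.\ $|\partial T|\ge(c-1.1)|T|$ whenever $|T|\le\eta_1w$.
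\item[(b)] For each $\eta>0$ there is $\epsilon=\epsilon(c,K,\eta)>0$ such that w.h.p.\ every $T$ with $\eta w\le|T|\le(1-\eta)w$ shares at least $\epsilon w$ checks with its complement.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) By \eqref{eq:blocks}, the expected number of $T$ with $|T|=t$ and $|\partial T|=l$ is at most $C^t(t/w)^{(c-1)t-l}$. The failure probability is therefore at most $\sum_{1\le t\le\eta_1w}(C(t/w)^{0.1})^t=o(1)$.

(b) Let $|T|=\beta w$. The check sockets matched to $T$ form a uniform set of size $c\beta w$. Give a set of $i$ check sockets the weight $\beta^{i/2}(1-\beta)^{(cw-i)/2}$. Fix at most $\epsilon w$ checks that may be split, and sum the weights of the sets that split no other check. An unsplit check of degree $j$ contributes the factor $\beta^{j/2}+(1-\beta)^{j/2}\le1$. The fixed checks have $O(\sqrt\epsilon\,w)$ sockets, by the Cauchy--Schwarz inequality, and each socket contributes at most $2$. Summing over the choice of these checks, we find that at most $\exp(w[ch(\beta)/2+O(\sqrt\epsilon)])$ sets of size $c\beta w$ split at most $\epsilon w$ checks. The expected number of bad $T$ is at most $w^{O(1)}\exp(w[(1-c/2)h(\beta)+O(\sqrt\epsilon)])$, which is exponentially small for small $\epsilon$.
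\end{IEEEproof}

\begin{lemma}\label{le:hall}
For all $K$ and $\eta>0$ there is $\epsilon>0$ such that the following holds for $K$-tame sequences with $w\le N$.
\begin{itemize}
\item[(a)] If $\dv\le\epsilon$, then w.h.p.\ $|\partial T|\ge(1+\epsilon)|T|$ whenever $|T|\le(1-\eta)N$.
\item[(b)] If $w=N$ and $\dv\le\epsilon\sigma$ for a fixed $\sigma\in(0,1)$, then w.h.p.\ $|\partial T|\ge|T|-\sigma N$ for all $T$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Sets with $|T|\le\eta_1w$ are covered by Lemma~\ref{le:exp}(a). Put $\tau=w/N\ge2/c$. We always have $c|T|\le2|\partial T|+cw-2N$, which proves (a) if $\tau$ is close enough to $2/c$. So assume $\tau\in[\tau_0,1]$, where $\tau_0>2/c$ is fixed.

Let $0\le j<\eta_1w/2$ be an integer, and suppose that $|T|\ge\eta_1w$ and $|\partial T|\le|T|+j$. Take a minimal subset of $T$ that has size at least $\lfloor\eta_1w\rfloor$ and satisfies the same inequality. By Lemma~\ref{le:exp}(a) its size exceeds $\lfloor\eta_1w\rfloor$. So deleting any element destroys the inequality. It follows that the subset is a stopping set for which equality holds. It therefore suffices to exclude stopping sets with $|T|\ge\eta_1w$ and $|\partial T|=|T|+j$. For (a) we take $j=\lfloor\epsilon N\rfloor$ and $|T|\le(1-\eta)N$. For (b) we take $j=0$ and $|T|\le(1-\sigma)N$.

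Consider a uniform map from the $cw$ sockets to the $N$ checks, conditioned on all degrees being at least two. Its degrees are independent samples from $\Po_\lambda$ conditioned on their sum, for any $\lambda$. So its degree law is $\Lambda$ with probability at least $N^{-O(1)}e^{-N\dv}$, and given this event it is our configuration model, up to the order of the checks. For the uniform map, the expected number of stopping sets with $|T|=t$ and $|\partial T|=l$ is
\[
\binom wt\binom Nl\binom{cw}{ct}^{-1}\frac{\coef(f(x)^l,x^{ct})\,\coef(e^{ly}f(y)^{N-l},y^{c(w-t)})}{\coef(f(z)^N,z^{cw})}.
\]
Apply the Chernoff bound to the numerator and the local limit theorem to the denominator. This gives $N^{O(1)}e^{N\mathcal E}$, where $\mathcal E$ is upper semicontinuous in $(\tau,t/N,l/N)$. Put $\Gamma=\max_yy^c/f(y)=\lambda_c^c/f(\lambda_c)$. For $t=l=\beta N$,
\begin{align*}
\mathcal E(\tau,\beta)={}&(1-c)\tau h(\beta/\tau)+h(\beta)-\beta\ln\Gamma-\inf_{z>0}\,[\ln f(z)-c\tau\ln z]\\
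&+\inf_{y>0}\,[\beta y+(1-\beta)\ln f(y)-c(\tau-\beta)\ln y].
\end{align*}
We shall prove that, for some $\epsilon_0>0$,
\begin{equation}\label{eq:goal}
\mathcal E(\tau,\beta)\le\mathcal E(1,\beta)\le-\epsilon_0(1-\beta)\qquad(2\eta_1/c\le\beta\le\tau,\ \beta<1).
\end{equation}
This gives (b) at once, and (a) by semicontinuity and compactness.

Let $b(y)=y^2/f(y)$. This function decreases from $2$, and $M(y)=y+b(y)$. If $c(\tau-\beta)<2(1-\beta)$, then $\mathcal E=-\infty$. The case of equality follows by continuity from the remaining case, in which the minimizers satisfy
\[
z+b(z)=c\tau,\qquad y+(1-\beta)b(y)=c(\tau-\beta).
\]
The left side of the second equation is $\beta y+(1-\beta)M(y)$, which increases with $y$. At $(1-\beta/\tau)z$ it is at least the right side, so $y\le(1-\beta/\tau)z$. Hence
\[
\partial\mathcal E/\partial\tau=(c-1)\ln(1-\beta/\tau)+c\ln(z/y)>0,
\]
which is the first inequality in \eqref{eq:goal}.

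Now let $\tau=1$. Then $y=(1-\beta)(c-b(y))$, so $y<\lambda_c$, and
\[
\mathcal E(\beta)=(2-c)h(\beta)+\beta y+(1-\beta)\ln\bigl(\Gamma f(y)/y^c\bigr).
\]
This tends to $0$ as $\beta\to1$. Since $y$ is a stationary point and $h-\beta h'=-\ln(1-\beta)$,
\begin{equation}\label{eq:derivative}
\beta^2\bigl(\mathcal E(\beta)/\beta\bigr)'=\ln\frac{b(c-b)^{c-2}}\Gamma,\qquad b=b(y)\in(b(\lambda_c),2).
\end{equation}
The right side is concave in $b$ and vanishes at $b(\lambda_c)$. We claim that it is positive at $b=2$, that is, $\Gamma<2(c-2)^{c-2}$. Let $u(y)=2f(y)/y^2=\int_0^12(1-s)e^{sy}ds$. Using $y^3\ge12y-16$, we find
\[
60(u(y)-y)\ge60-40y+5y^2+y^3\ge5y^2-28y+44>0.
\]
By Jensen's inequality, $u(y)\ge u(y/(c-2))^{c-2}>(y/(c-2))^{c-2}$, which proves the claim. So \eqref{eq:derivative} is positive on $(0,1)$ and has a positive limit as $\beta\to1$. Integrating $(\mathcal E/\beta)'$ from $\beta$ to $1$ gives the second inequality in \eqref{eq:goal}.
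\end{IEEEproof}

\section{Sets That Violate Hall's Condition}

\begin{proposition}\label{pr:violator}
Let $c\ge3$, $\epsilon\in(0,1)$ and $d\ge d_0(c,\epsilon)$. W.h.p.\ the random $(c,d)$-regular graph has a set $S$ of $w=\lfloor(1+\epsilon)\delta_*n\rfloor$ variables with $|\partial S|<w$.
\end{proposition}

\begin{IEEEproof}
Put $\omega=w/n$ and $\sigma=1/\ln^2d$. Note that $\omega\asymp\alpha^{c-1}$ and $w/m\asymp\alpha$. Condition a Poisson law on the interval $[2,\sqrt d]$, with its parameter $\lambda_c+o_d(1)$ chosen to make the mean $c$. Take degree sequences of length $w$ and sum $cw$, with entries in this interval, whose empirical laws converge to that law. They are $C$-tame and have $\dv=O(1/d)$. Merge $\lceil\sigma w\rceil$ pairs of checks of degree two. This gives a $C$-tame sequence $\seq j$ of length $N=w-\lceil\sigma w\rceil$, and it lowers each $|\partial T|$ by at most $\lceil\sigma w\rceil$.

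Fix a small $\eta>0$. Apply Lemma~\ref{le:hall} before merging and Lemma~\ref{le:exp}(a) after it. For some $\epsilon_1\in(0,1)$ independent of $d$, the configuration model of $\seq j$ satisfies w.h.p.
\begin{equation}\label{eq:good}
|\partial T|\ge(1+\epsilon_1)|T|\ \text{ if }|T|\le(1-\eta)w,\qquad|\partial T|\ge|T|-3\sigma w\ \text{ for all }T.
\end{equation}

A \emph{pattern} is a set of $w$ variables together with an injection of its sockets into the check sockets, such that the nonzero check degrees are a rearrangement of $\seq j$. Let $X_0$ count the patterns present in the graph, and let $X$ count those that also satisfy \eqref{eq:good}. Then $E[X]=(1-o(1))E[X_0]$. By Stirling's formula, there are $e^{o_d(1)w}(cw)!\,\Gamma^{-w}$ maps from $cw$ sockets onto $N$ given checks with such degrees. Each is realized with probability $e^{o_d(1)w}m^{-cw}$. As $\sigma\ln d=o_d(1)$,
\[
E[X_0]=e^{o_d(1)w}\binom nw\binom mw\frac{(cw)!}{\Gamma^wm^{cw}}=\exp\Bigl(w\Bigl[(c-2)\ln\frac\omega{\delta_*}+o_d(1)\Bigr]\Bigr)\ge e^{\epsilon w/2}.
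\]

Condition on the presence of one pattern satisfying \eqref{eq:good}, with variable set $S$. We count the present patterns whose variable set meets $S$ in $T$, where $|T|=t$ and $|\partial T|=l$.

Suppose first that $t\le(1-\eta)w$. A uniformly chosen pattern contains $T$ with probability at most $\omega^t$. By \eqref{eq:blocks}, it then groups the sockets of $T$ in the required way with probability at most $C^tw^{l-ct}$. By symmetry, it then uses the required checks and sockets with probability at most $C^tm^{-l}d^{-ct}$. Conditioning raises the probability that a compatible pattern is present by the factor $(cn)_{cw}/(cn-cw)_{c(w-t)}\le(dm)^{ct}e^{O(\omega w)}$. The conditional expectation is therefore at most
\[
E[X_0]\,e^{O(\omega w)}C^t\omega^t(w/m)^{l-ct}\le E[X_0]\,e^{O(\omega w)}C^t\alpha^{l-t}.
\]
By \eqref{eq:good}, the sum over these $T$ is at most $E[X_0]e^{O(\omega w)}(1+C\alpha^{\epsilon_1})^w\le E[X_0]\exp(C\alpha^{\epsilon_1}w)$.

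Suppose next that $s=w-t<\eta w$. The second pattern has $l'=N-l\le s+3\sigma w$ checks outside $\partial T$, and its $cs$ new sockets must all hit its $N$ checks. The conditional expectation is at most
\[
\binom ns\binom m{l'}\Bigl(\frac{2w}m\Bigr)^{cs}\le\frac{(Cw)^{s+l'}}{s!\,l'!}\,\alpha^{-3\sigma w}.
\]
The sum over these $T$ is at most $\exp(w[O(\eta\ln(1/\eta))+o_d(1)])$. This is less than $E[X_0]$ if $\eta$ was chosen small enough. The Cauchy--Schwarz inequality now gives $P\{X>0\}\ge\exp(-C\alpha^{\epsilon_1}w)$.

Talagrand's inequality for uniform permutations \cite[Theorem~5.1]{Talagrand} has the following consequence. Suppose that each permutation in $\mathcal B$ has a set of $i$ positions on which it differs in at least $s$ places from every permutation in $\mathcal A$. Then $P(\mathcal A)P(\mathcal B)\le e^{-s^2/(16i)}$. Let $\mathcal B=\{X>0\}$, and let $\mathcal A$ be the event that $|\partial S|\ge w$ for every set $S$ of size $w$. We may take $i=cw$ and $s=\sigma w$. Thus
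\[
P(\mathcal A)\le\exp\bigl(w[C\alpha^{\epsilon_1}-\sigma^2/(16c)]\bigr),
\]
which tends to zero for large $d$.
\end{IEEEproof}

\end{document}
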